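\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal L}
\newcommand{\tL}{\tilde{\mathcal L}}
\newcommand{\Xin}{X_{\mathrm{in}}}
\newcommand{\gap}{\operatorname{gap}}

\title{\bf Accelerated Distributed Optimization with Bounded Gains\\
and No Spectral Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal--dual flow of Chakrabarti and Baranwal solves smooth convex
distributed problems at rate $\mathcal O(t^{-2})$ without knowing the graph.
Its coupling gain, however, grows linearly in time, and on a clock that makes
the gain bounded the guarantee becomes $\mathcal O(t^{-1})$. Under the same
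assumptions, we construct one flow with bounded, prescribed coefficients that
achieves an $o(t^{-2})$ aggregate objective gap, exponentially small consensus
error, and convergence to the nearest minimizer on every connected graph. The
leading constant of its worst-case $\mathcal O(t^{-2})$ bound is
$\mathcal O(\chi^3\log^4\chi)$, where $\chi$ is the normalized inverse spectral
gap. We then show that the exponent $3$ is optimal among linear schemes with
prescribed coefficients, although the exponent is $1$ when the gap is known.
Finally, we obtain the same guarantees for a single-loop method that uses at
most one gradient and one communication round per iteration and no estimate of
the spectral gap.
\end{abstract}

\section{Introduction}

In many estimation, learning, and control tasks, $m$ agents must agree on a
decision while exchanging information only along the edges of a graph. The
underlying problem is
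\begin{equation}
\min_{x_1,\ldots,x_m\in\mathbb R^d}\ \sum_{i=1}^m f_i(x_i)
\qquad\text{s.t.}\quad x_1=\cdots=x_m,
\label{eq:problem}
\end{equation}
where the smooth convex function $f_i$ is private to agent $i$.

Chakrabarti and Baranwal~\cite[Theorem~1]{CB} use a conserved energy to prove
$\mathcal O(t^{-2})$ bounds on the aggregate objective gap and the squared
consensus error of a second-order primal--dual flow. That flow belongs to a
family studied in~\cite{Zeng,BN}, for which the constraint residual itself is
$\mathcal O(t^{-2})$~\cite{BN}. He et al.~\cite{He} proved convergence of the
trajectories and, for noncritical parameters, $o(t^{-2})$ rates, even without a
Lipschitz gradient. These flows need no information about the graph, but their
coupling gain is proportional to $t$. For instance, let $F$ be the aggregate
objective and $\tL$ the block Laplacian. With suitable auxiliary variables, the
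flow of~\cite{CB} reads
\begin{equation}
\dot X=\tfrac2t(Z-X),\qquad
\dot Z=-\tfrac t2\bigl(\nabla F(X)+\tL X+\tL V\bigr),\qquad
\dot V=\tfrac t2\tL Z .
\label{eq:CB}
\end{equation}
The coefficients become bounded on the clock $\tau=t^2/4$, and the guarantee
then becomes $\mathcal O(1/\tau)$. Since a change of clock can produce any
rate, flows should be compared at equal gain.

In discrete time, the known $\mathcal O(k^{-2})$ methods use spectral
information instead of a growing gain. The double-loop method
of~\cite[Theorem~3]{CB} uses all Laplacian eigenvalues. D-NC~\cite{Jakovetic},
accelerated gradient tracking~\cite{LiLin}, and the recent single-loop method
APAPC~\cite{Condat} use a lower bound on the spectral gap. Without such a bound,
the general guarantees that we know of are $\mathcal O(1/k)$~\cite{EXTRA} and
$o(1/k)$~\cite{BNZ}; see also~\cite[Section~1.1]{Condat}. One can feed a slowly
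decreasing guess of the gap to an accelerated method, but this multiplies its
worst-case bound by an unbounded factor.

We show that neither a growing gain nor knowledge of the gap is needed. Our
contributions are as follows.

\smallskip\noindent
\textbf{1. A bounded-gain flow for all graphs.}
Under the assumptions of~\cite[Theorem~1]{CB}, a flow whose coefficients are
fixed in advance and bounded by $6$ has aggregate and agent-wise gaps that are
$\mathcal O(t^{-2})$ in the worst case and $o(t^{-2})$ on each instance. Its
consensus error decays exponentially (Theorem~\ref{thm:flow}). With gains of
order $t$, as in~\eqref{eq:CB}, its rate is $o(t^{-4})$.

\smallskip\noindent
\textbf{2. The cost of not knowing the graph.}
Our leading constant is $\mathcal O(\chi^3\log^4\chi)$, where $\chi$ is the
normalized inverse spectral gap. When the gap is known, the optimal order is
$\chi$~\cite{Scaman,LiLin}. We prove that every bounded-gain linear flow, and
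every linear iteration, that has prescribed coefficients and is accelerated on
one graph has constant $\Omega(\chi^3)$ on long paths
(Theorem~\ref{thm:barrier}).

\smallskip\noindent
\textbf{3. A rate-preserving single-loop method.}
The guarantees of the flow hold for an iteration with at most one gradient and
one communication round per step, whose coefficients do not depend on the graph
(Theorem~\ref{thm:discrete}).

\smallskip
The main idea is to sweep through the possible values of the gap from small to
large within each time window. While the guess is safe, an energy stays
bounded. Once the guess is too large, the energy can grow, but only by a factor
that is independent of the length of the window.

Several ingredients are borrowed. Conservation laws in dilated coordinates come
from~\cite{Suh,CB}, and related primal--dual flows appear in~\cite{Luo}.
Shifting the balance of primal and dual steps to exploit strong convexity is
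due to Chambolle and Pock~\cite{CP}. Our discrete step is that
of~\cite{Kovalev,Condat}, and its one-step inequality follows their analysis.
Horizon-dependent, geometrically varying steps have been used in stochastic
least squares~\cite{Ge}, and our anchoring phase is classical Tikhonov
regularization. The lower bound draws on the polynomial view of oblivious
methods in~\cite{AS} and on the use of paths in~\cite{Scaman}. To our knowledge,
the schedule, the resulting rates, and the cubic lower bound are new.

\section{Preliminaries}

\noindent\textbf{Notation:}
Let $m\ge2$, and let $\cL$ be the Laplacian of the weighted graph, with smallest
nonzero eigenvalue $\underline\lambda_{\cL}$. Put $\tL=\cL\otimes I_d$ and
$\mathsf J=m^{-1}\mathbf 1_m\mathbf 1_m^\top\otimes I_d$, and let $\tL^+$ be the
pseudoinverse of $\tL$. For $\mathsf N\succeq0$, write
$\|X\|_{\mathsf N}^2=X^\top\mathsf NX$. For $X=(x_1,\ldots,x_m)$, let
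$\bar X=\mathsf JX=\mathbf 1_m\otimes\bar x$ and $X_\perp=X-\bar X$. Set
$F(X)=\sum_if_i(x_i)$, $f=\sum_if_i$, and $f_\star=\min f$. The Bregman
divergence is $D_F(X,X')=F(X)-F(X')-\langle\nabla F(X'),X-X'\rangle$. We
measure the aggregate and agent-wise errors together by
\[
\gap(Y)=\max\Bigl\{|F(Y)-f_\star|,\ \max_i f(y_i)-f_\star\Bigr\}.
\]

\begin{definition}\label{def:oblivious}
An \emph{oblivious scheme} has finitely many registers
$\Xi=(\Xi_1,\ldots,\Xi_\nu)$ in $\mathbb R^{md}$. Each starts at a fixed multiple
of the initial vector $\Xin$, and the output is $Y=\Xi_1$. Let
\[
\mathcal T_t(\Xi)=\mathsf M_0(t)\Xi+\mathsf M_1(t)\tL\Xi
+\bigl(\mathsf M_2(t)+\mathsf M_3(t)\tL\bigr)\nabla F(\mathsf M_4(t)\Xi).
\]
Here $\tL$ and $\nabla F$ act on each register, and the $\nu\times\nu$ matrices
$\mathsf M_i(t)$ combine registers. These matrices are prescribed independently
of the graph and the objectives. A \emph{flow of gain $M\ge1$} is
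$\dot\Xi=\mathcal T_t(\Xi)$, with piecewise continuous matrices of norm at most
$M$. An \emph{iteration} is $\Xi(t+1)=\mathcal T_t(\Xi(t))$. Its matrices may be
unbounded and may depend on the smoothness bound $L_f$ below.
\end{definition}

We work under the assumptions of~\cite{CB}.

\begin{assumption}\label{a1}
Each $f_i$ is convex and $C^1$, and $f$ attains its minimum.
\end{assumption}
\begin{assumption}\label{a2}
The graph is undirected and connected, and does not vary with time.
\end{assumption}
\begin{assumption}\label{a3}
The gradient $\nabla F$ is $L_f$-Lipschitz.
\end{assumption}

The vector $\Xin$ is arbitrary. Let $X_\star=\mathbf 1_m\otimes x_\star$ be the
solution of~\eqref{eq:problem} nearest to it, and define
\begin{gather*}
R=\|\Xin-X_\star\|,\qquad \zeta=\|\nabla F(X_\star)\|,\qquad r=R+\zeta,\\
\ell=\max\{1,L_f\},\qquad \lambda=\min\{1,\underline\lambda_{\cL}\},\qquad
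\chi=\ell/\lambda,\qquad \Gamma(\chi)=\chi^3\ln^4(40\chi).
\end{gather*}
The letter $C$ denotes absolute constants. The letter $K$ denotes constants that
depend only on $L_f$ and the weighted graph. Both may change from line to line.

Optimality gives $\mathsf J\nabla F(X_\star)=0$. The function
$\psi=D_F(\cdot,X_\star)$ is convex, nonnegative, and $L_f$-smooth. We use the
standard inequality
\begin{equation}
D_F(X,X')\ge\frac1{2L_f}\|\nabla F(X)-\nabla F(X')\|^2 .
\label{eq:coco}
\end{equation}
It gives $\|\nabla\psi\|^2\le2L_f\psi$. The descent lemma and Young's
inequality then yield
\begin{equation}
f(\bar x)-f_\star=\psi(\bar X)\le2\psi(X)+L_f\|X_\perp\|^2 .
\label{eq:average}
\end{equation}

\section{Bounded-Gain Primal--Dual Flow and Conserved Energy}

Assumptions~\ref{a1}--\ref{a3} hold throughout this section.

\subsection{Schedule and flow}

For $T\ge2$ and $0\le s\le T$, define
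\begin{equation}
u(s)=\Bigl(\frac sT+\frac1{2\ln T}\Bigr)^{-1},\qquad
a(s)=Te^{-u(s)},\qquad A(s)=a(0)+\int_0^sa,
\label{eq:schedule}
\end{equation}
and put $p=a/A$, $q=\dot a/a$, and $b=a^2/A$. The function $A$ replaces the
dilation $t^2$ of~\cite{CB}, and the slope $\dot a$ acts as a guess of $1/\chi$.
Call $T$ \emph{long} if $T\ge64\chi\ln^2T$. This notion is used only in the
analysis. Every long $T$ satisfies $T\ge\ell$, and every other $T$ is at most
$K$.

\begin{lemma}\label{lem:schedule}
The function $a$ is increasing, with $a(0)=1/T$ and $a\le T$. Moreover,
$p\le3$, $q\le3$, $b\le2$, and $A(T)\ge T^2/15$. If $T$ is long, there is
$s_*\in(0,T]$ such that
\begin{equation}
q\le\frac1{8\chi(1+a)}\quad\text{on }[0,s_*],
\qquad
\frac{a(T)}{a(s_*)}\le\Theta\coloneqq64\chi\ln^2(40\chi).
\label{eq:safe}
\end{equation}
\end{lemma}

\begin{proof}
Since $\dot u=-u^2/T$ and $u\le u(0)=2\ln T$, we have
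\[
0<q=u^2/T\le4\ln^2T/T\le3,\qquad \dot a=u^2e^{-u}\le1 .
\]
Integrating $\dot a\le3a$ gives $a\le3A$, and integrating $2a\dot a\le2a$ gives
$a^2\le2A$. For $s\ge T/2$ we have $u\le2$ and so $a\ge Te^{-2}$. This gives
the bound on $A(T)$.

If $T$ is long, then $q\le1/(16\chi)$ everywhere and
$\dot a(0)=q(0)/T<1/(16\chi)$. Let $s_*$ be the first time at which
$\dot a=1/(16\chi)$, or $T$ if there is none. On $[0,s_*]$ we have
$q(1+a)=q+\dot a\le1/(8\chi)$. The second claim is trivial if $s_*=T$.
Otherwise $e^u=16\chi u^2$ at $s_*$. Since $u^2e^{-u/2}\le16e^{-2}<5/2$, it
follows that $e^{u/2}\le40\chi$. Hence
$a(T)/a(s_*)\le e^u=16\chi u^2\le\Theta$.
\end{proof}

Note that $\Theta$ does not depend on $T$. We also use the regularized penalty
\[
\Phi_T(X)=\tfrac12\|X\|_{\tL}^2+T^{-1/2}F(X)+\tfrac12T^{-3/4}\|X-\Xin\|^2 .
\]
The flow has state $(X,P,\Lambda,Y)$ and starts from $(\Xin,0,0,\Xin)$. It runs
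in cycles $j=1,2,\ldots$. Cycle $j$ has four phases, each of length
$T=T_j=2^j$. Variables that are not listed in a phase stay constant.

\begin{enumerate}
\item \emph{Anchor:} $\dot X=-\nabla\Phi_T(X)$, $\ \dot P=-P$,
$\ \dot\Lambda=-\Lambda$.
\item \emph{Accelerate:} with $p,q,b$ evaluated at the time $s$ elapsed in this
phase,
\begin{equation}
\begin{aligned}
\dot X&=P,\\
\dot P&=-(2p-q)P-b\nabla F(X)-\Lambda-\tL(P+pX),\\
\dot\Lambda&=(2q-p)\Lambda+\tL(P+pX).
\end{aligned}
\label{eq:flow}
\end{equation}
\item \emph{Mix:} $\dot X=-\tL X$.
\item \emph{Publish:} $\dot Y=X-Y$.
\end{enumerate}

This is an ordinary differential equation without resets. Its right-hand side
is globally Lipschitz in the state, so it has a unique global solution. At any
time each agent transmits at most one $d$-vector to its neighbors. By
Lemma~\ref{lem:schedule}, every scalar coefficient is at most $6$ in absolute
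value. No coefficient depends on the graph or on $L_f$. With $\Xin$ stored in a
constant register, the system is an oblivious flow. Finally,
$\mathsf J\Lambda=0$ at all times.

\subsection{Dilated coordinates and conservation law}

Fix an acceleration phase. Let $G=\nabla F(X)-\nabla F(X_\star)$ and
\[
W=A(X-X_\star),\qquad Z=\frac{\dot W}{a}=X-X_\star+\frac Pp,\qquad
S=\frac\Lambda p+a\nabla F(X_\star).
\]
Then $\mathsf JS=0$. Since $\frac{d}{ds}(1/p)=1-q/p$ and $b/p=a$,
system~\eqref{eq:flow} becomes
\begin{equation}
\dot Z=-aG-S-\tL Z,\qquad \dot S=qS+\tL Z .
\label{eq:dilated}
\end{equation}

\begin{lemma}\label{lem:energy}
Let $H=A\psi(X)+\frac12\|Z\|^2+\frac12\|S\|_{\tL^+}^2$. The energy
\[
E(s)=H(s)+\int_0^s\Bigl(aD_F(X_\star,X)+\|Z\|_{\tL}^2-q\|S\|_{\tL^+}^2\Bigr)
\]
is constant on $[0,T]$. In particular, $H/a^2$ is nonincreasing.
\end{lemma}

\begin{proof}
Since $A\dot X=aZ-a(X-X_\star)$,
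\[
\frac d{ds}\bigl(A\psi(X)\bigr)
=a\psi(X)-a\langle G,X-X_\star\rangle+a\langle G,Z\rangle
=-aD_F(X_\star,X)+a\langle G,Z\rangle .
\]
By~\eqref{eq:dilated}, the other two terms of $H$ have derivatives
$-a\langle G,Z\rangle-\langle S,Z\rangle-\|Z\|_{\tL}^2$ and
$q\|S\|_{\tL^+}^2+\langle S,Z\rangle$. Adding the three gives $\dot E=0$. Thus
$\dot H\le q\|S\|_{\tL^+}^2\le2qH$, which is the last claim.
\end{proof}

One term under the integral is negative. We absorb it up to time $s_*$, and use
the monotonicity of $H/a^2$ afterwards.

\begin{lemma}\label{lem:phase}
Let $\rho=\|X-X_\star\|+\|P\|+\lambda^{-1/2}(\|\Lambda\|+\zeta/T)$, evaluated at
the start of an acceleration phase. At the end of the phase,
\begin{equation}
\|X-X_\star\|+\|P\|+\|\Lambda\|\le KT^2\rho .
\label{eq:crude}
\end{equation}
If $T$ is long, then also
\begin{equation}
\|X-X_\star\|\le K\rho,\qquad
f(\bar x)-f_\star\le\frac{C\,\Gamma(\chi)\rho^2}{T^2}.
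\label{eq:fine}
\end{equation}
\end{lemma}

\begin{proof}
We have $A(0)=a(0)=1/T$ and $p(0)=1$. Hence
$\|Z(0)\|+\lambda^{-1/2}\|S(0)\|\le\rho$ and
$H(0)\le\frac12(1+\ell/T)\rho^2$. Let $H_{\max}=\max_{[0,T]}H$. Because
$\dot W=aZ$, the vector $X(T)-X_\star$ is a weighted mean of $X(0)-X_\star$ and
the values of $Z$. Therefore
\begin{equation}
\|X(T)-X_\star\|\le\max\{\rho,\sqrt{2H_{\max}}\}.
\label{eq:mean}
\end{equation}
Lemma~\ref{lem:energy} gives $H_{\max}\le T^4H(0)$. Together with
$P=p(Z-X+X_\star)$, $\Lambda=pS-b\nabla F(X_\star)$, and $\zeta\le T\rho$, this
proves~\eqref{eq:crude}.

Now let $T$ be long. Define
\[
N=\langle Z,S\rangle+\tfrac12\|S\|^2=\tfrac12\|Z+S\|^2-\tfrac12\|Z\|^2,
\qquad \eta=\frac1{2\ell(1+a)},\qquad \mathcal V=H+\eta N .
\]
Since $\eta\le\frac12$ and $T\ge\ell$, we have $\mathcal V\ge H/2$ and
$\mathcal V(0)\le\frac54\rho^2$. By~\eqref{eq:dilated},
\[
\dot N=-a\langle G,S\rangle-(1-q)\|S\|^2+q\langle Z,S\rangle+\|Z\|_{\tL}^2 .
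\]
Also $-q\eta\le\dot\eta\le0$. Lemma~\ref{lem:energy} and~\eqref{eq:coco} now
give
\[
\dot{\mathcal V}\le-\frac a{2\ell}\|G\|^2-\eta a\langle G,S\rangle
-\frac12\|Z\|_{\tL}^2+\eta q|\langle Z,S\rangle|
+q\|S\|_{\tL^+}^2-\eta(1-q)\|S\|^2 .
\]
The first two terms sum to at most
$\frac12\ell a\eta^2\|S\|^2\le\frac\eta4\|S\|^2$. Since
$|\langle Z,S\rangle|\le\|Z\|_{\tL}\|S\|_{\tL^+}$, the next two sum to at most
$\frac12\eta^2q^2\|S\|_{\tL^+}^2\le q\|S\|_{\tL^+}^2$. On $[0,s_*]$,
\eqref{eq:safe} says that $q\le\lambda\eta/4\le1/8$. Consequently,
\[
\dot{\mathcal V}\le\Bigl(\frac{2q}\lambda-\frac\eta2\Bigr)\|S\|^2\le0
\qquad\text{on }[0,s_*],
\]
and $H\le3\rho^2$ on that interval. Applying Lemma~\ref{lem:energy} on
$[s_*,T]$ and using~\eqref{eq:safe}, we obtain
\[
H_{\max}\le3\Theta^2\rho^2 .
\]
With~\eqref{eq:mean}, this proves the first bound in~\eqref{eq:fine}. It also
gives $\psi(X(T))\le45\Theta^2\rho^2/T^2$.

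It remains to bound the disagreement. The second equation
of~\eqref{eq:dilated} gives
\[
\dot W_\perp=aZ_\perp=a\tL^+(\dot S-qS)
=\tL^+\Bigl(\frac d{ds}(aS)-2\dot aS\Bigr).
\]
We have $\|\tL^+S\|\le\sqrt{2H_{\max}/\lambda}$ and
$a(T)+a(0)+2\int_0^T\dot a\le3T$. Hence
$\|W_\perp(T)\|\le\rho/T+3T\sqrt{2H_{\max}/\lambda}$. Dividing by
$A(T)\ge T^2/15$ yields $\|X_\perp(T)\|^2\le C\Theta^2\rho^2/(\lambda T^2)$.
Now~\eqref{eq:average} and $\chi\Theta^2=64^2\,\Gamma(\chi)$ complete the proof.
\end{proof}

\subsection{Convergence rates}

An acceleration phase may increase the distance to $X_\star$. The anchoring
phase prevents this loss from accumulating over the cycles.

\begin{lemma}\label{lem:anchor}
The minimizer $Q_T$ of $\Phi_T$ satisfies
$\|Q_T-X_\star\|^2\le R^2+2\zeta^2/(\lambda T^{1/4})$, and $Q_T\to X_\star$ as
$T\to\infty$.
\end{lemma}

\begin{proof}
Write $Q=Q_T$. Strong convexity gives
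$\Phi_T(Q)+\frac12T^{-3/4}\|Q-X_\star\|^2\le\Phi_T(X_\star)$. Moreover,
$F(Q)-f_\star=\psi(Q)+\langle\nabla F(X_\star),Q_\perp\rangle$, and
\[
\tfrac12\|Q\|_{\tL}^2+T^{-1/2}\langle\nabla F(X_\star),Q_\perp\rangle
\ge\frac\lambda4\|Q_\perp\|^2-\frac{\zeta^2}{\lambda T}.
\]
Combining these and multiplying by $2T^{3/4}$ gives
\[
\frac\lambda2T^{3/4}\|Q_\perp\|^2+2T^{1/4}\psi(Q)+\|Q-\Xin\|^2+\|Q-X_\star\|^2
\le R^2+\frac{2\zeta^2}{\lambda T^{1/4}} .
\]
This proves the bound. Any cluster point $Q_\infty$ is consensual and has
$\psi(Q_\infty)=0$, so it solves~\eqref{eq:problem}. Therefore
$\|Q_\infty-\Xin\|\ge R$, and the last display forces $Q_\infty=X_\star$.
\end{proof}

\begin{theorem}\label{thm:flow}
Under Assumptions~\ref{a1}--\ref{a3}, the output of the flow satisfies, for all
$t\ge1$,
\begin{align}
\gap(Y(t))&\le\frac{C\,\Gamma(\chi)R^2}{t^2}+\frac{K(R+\zeta)^2}{t^{9/4}},
\label{eq:rate}\\
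Y(t)^\top\tL Y(t)&\le K(R+\zeta)^2e^{-\lambda t/8}.
\label{eq:consensus}
\end{align}
Moreover, $t^2\gap(Y(t))\to0$ and $Y(t)\to X_\star$ as $t\to\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: the starting points.}
Let $\rho_j$ be the value of $\rho$ in cycle $j$. Let $\Delta_j$ be the value of
$\|X-X_\star\|+\|P\|+\|\Lambda\|$ at the start of that cycle, so that
$\Delta_1=R$. The function $\Phi_T$ is $T^{-3/4}$-strongly convex. Anchoring
therefore multiplies each of $\|X-Q_T\|$, $\|P\|$, and $\|\Lambda\|$ by at most
$e^{-T^{1/4}}$. Mixing does not increase $\|X-X_\star\|$.
With~\eqref{eq:crude}, these facts give
\[
\rho_j\le2\|Q_{T_j}-X_\star\|+Ke^{-T_j^{1/4}}\Delta_j+K\zeta/T_j,
\qquad \Delta_{j+1}\le KT_j^2\rho_j .
\]
By Lemma~\ref{lem:anchor}, $\rho_1\le Kr$ and
$\rho_j\le Kr+KT_j^2e^{-T_j^{1/4}}\rho_{j-1}$ for $j\ge2$. The coefficient of
$\rho_{j-1}$ is at most $\frac12$ beyond an index that depends only on $L_f$ and
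the graph. Hence $\rho_j\le Kr$ for all $j$. Substituting this back gives
$\rho_j\le2\|Q_{T_j}-X_\star\|+Kr/T_j$, and so
\begin{equation}
\rho_j^2\le8R^2+Kr^2T_j^{-1/4},\qquad \rho_j\to0 .
\label{eq:rho}
\end{equation}

\emph{Step 2: the mixed points.}
Let $X_j$ be the value of $X$ after the mixing phase of cycle $j$. Mixing
preserves $\bar X$ and multiplies $\|X_\perp\|$ by at most $e^{-\lambda T_j}$.
Lemma~\ref{lem:phase} yields
\begin{equation}
\|X_j-X_\star\|\le K\rho_j,\qquad
\|X_j-\bar X_j\|\le Kre^{-\lambda T_j},\qquad
f(\bar x_j)-f_\star\le\frac{C\,\Gamma(\chi)\rho_j^2}{T_j^2}+\frac{Kr^2}{T_j^3}.
\label{eq:cycle}
\end{equation}
If $T_j$ is not long, these bounds follow from~\eqref{eq:crude}, smoothness, and
$T_j\le K$.

\emph{Step 3: the output.}
The vector $Y(t)$ is a convex combination of $\Xin$ and the points $X_j$, so
$\|Y(t)-X_\star\|\le Kr$. This proves~\eqref{eq:rate}
and~\eqref{eq:consensus} during the first cycle. It also shows that
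$\|Y-X_j\|\le Kre^{-T_j}$ at the end of cycle $j$.

During cycle $j+1$ we have $t\le16T_j$, and $Y$ moves along a segment toward
$X_{j+1}$. By~\eqref{eq:cycle}, $Y(t)$ lies within $Kre^{-\lambda t/16}$ of a
convex combination of $\bar X_j$ and $\bar X_{j+1}$. That combination is
consensual, which proves~\eqref{eq:consensus}. Each vector
$\mathbf 1_m\otimes y_i(t)$ also lies within $Kre^{-\lambda t/16}$ of it. On the
ball of radius $Kr$ about $X_\star$, the function $F$ is $Kr$-Lipschitz. By
convexity of $f$,
\[
\gap(Y(t))\le\max_{l\in\{j,j+1\}}\bigl(f(\bar x_l)-f_\star\bigr)
+Kr^2e^{-\lambda t/16}.
\]
Together with~\eqref{eq:rho} and~\eqref{eq:cycle}, this proves~\eqref{eq:rate}
and $t^2\gap(Y(t))\to0$. Finally, $X_j\to X_\star$, and hence
$Y(t)\to X_\star$.
\end{proof}

Unlike the bound of~\cite[Theorem~1]{CB}, the leading term of~\eqref{eq:rate}
does not depend on $\nabla F(X_\star)$. The next statement compares the two
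flows at the gain used in~\eqref{eq:CB}.

\begin{corollary}
Run the flow on the clock $t^2/4$. The resulting first-order system has
coefficients at most $3t$ in absolute value. Its gap is $o(t^{-4})$, and its
squared consensus error is $\mathcal O(e^{-\lambda t^2/32})$.
\end{corollary}

\begin{proof}
The change of clock multiplies the right-hand side by $t/2$. Apply
Theorem~\ref{thm:flow} at time $t^2/4$.
\end{proof}

\section{A Cubic Barrier for Oblivious Schemes}

We now show that the power $\chi^3$ in~\eqref{eq:rate} cannot be lowered. Fix an
oblivious scheme. For a weighted graph $\mathcal G$, let
$\varepsilon_{\mathcal G}(t)$ be the supremum of
$m^{-1}(f(\bar y(t))-f_\star)$ over convex quadratic objectives on
$\mathbb R^2$ with
\[
L_f=1,\qquad \Xin=0,\qquad \|x_\star\|\le1,\qquad
\max_i\|\nabla f_i(x_\star)\|\le1 .
\]
By convexity, $f(\bar y)-f_\star\le\gap(Y)$. Theorem~\ref{thm:flow} therefore
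gives $\limsup_t t^2\varepsilon_{\mathcal G}(t)\le C\,\Gamma(\chi)$ for our flow
on every connected graph.

Let $\mathcal P_m$ be the path on $m$ nodes with edge weights $1/4$. It has
$\|\cL\|\le1$ and $\chi=\chi_m\coloneqq1/\sin^2(\pi/(2m))$, so that
$4m^2/\pi^2\le\chi_m\le m^2$.

\begin{theorem}\label{thm:barrier}
Consider an oblivious flow of gain $M$ and set $\kappa=8M^2$, or an oblivious
iteration and set $\kappa=2$. Suppose that
$\limsup_t t^2\varepsilon_{\mathcal G_0}(t)<c_0<\infty$ for some graph
$\mathcal G_0$. Then, for every odd $m\ge3$ with $\chi_m\ge2^{10}\kappa^2c_0$,
\[
\liminf_{t\to\infty}\ t^2\varepsilon_{\mathcal P_m}(t)
\ge\frac{\chi_m^3}{2^{29}\kappa^6c_0^2}.
\]
\end{theorem}

\begin{proof}
Write $m=2n+1$ and label the nodes $j=-n,\ldots,n$. Let
$v=m^{-1}\sum_jj^2=(m^2-1)/12$. Then $v\ge\chi_m/16\ge64\kappa^2c_0$. Take $t$
large and set $\mu=8c_0/t^2\le\frac12$.

\emph{Step 1: a family of instances.}
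For $\theta\in\mathbb R$, define
\[
\phi(\theta)=\frac1m\sum_j\sin^2j\theta,\qquad
\omega(\theta)=\mu+\tfrac12\phi(\theta),
\]
and, for $x=(x^{(1)},x^{(2)})$,
\[
f_j(x)=\tfrac14\bigl(x^{(1)}\sin j\theta+x^{(2)}\cos j\theta\bigr)^2
+\tfrac\mu2\|x\|^2-\omega(\theta)x^{(1)} .
\]
Each $f_j$ is convex and $1$-smooth. By the symmetry $j\mapsto-j$, the Hessian
of $f/m$ is diagonal, with first entry $\omega(\theta)$. Hence $x_\star=(1,0)$.
Also
$\nabla f_j(x_\star)=\frac12\sin j\theta\,(\sin j\theta,\cos j\theta)
-\frac12(\phi(\theta),0)$ has norm at most $1$. Let $g(\theta)$ be the first
coordinate of $\bar y(t)$ on this instance. Then
\begin{equation}
\tfrac12\omega(\theta)\bigl(1-g(\theta)\bigr)^2
\le m^{-1}\bigl(f(\bar y(t))-f_\star\bigr)\le\varepsilon_{\mathcal P_m}(t).
\label{eq:realerror}
\end{equation}

At $\theta=0$ the agents are identical. All registers then stay consensual, and
each agent follows the same trajectory as it would on $\mathcal G_0$. This is
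the only use of obliviousness. It gives $\frac\mu2(1-g(0))^2\le c_0/t^2$, that
is,
\begin{equation}
|1-g(0)|\le\tfrac12 .
\label{eq:g0}
\end{equation}

\emph{Step 2: two complex zeros.}
On these instances the scheme is a linear system with zero initial state. Its
coefficients are entire and $2\pi$-periodic in $\theta$, and its forcing term
is a multiple of $\omega(\theta)$. Thus $g$ extends to an entire periodic
function that vanishes wherever $\omega$ does. For real $\delta$,
\[
\omega(\pm\mathrm i\delta)=\mu-\frac1{2m}\sum_j\sinh^2j\delta
\le\mu-\frac{v\delta^2}2 .
\]
Hence $g(\pm\mathrm i\delta)=0$ for some $\delta>0$ with
$\delta^2\le16c_0/(vt^2)$. In particular, $\kappa t\delta\le\frac12$. Define
\[
h(\theta)=\bigl(1-g(\theta)\bigr)\frac1{mv}\sum_jj\sin j\theta
=\sum_{l\ge1}h_l\theta^l .
\]
By~\eqref{eq:g0}, $|h_1|\le\frac12$. On the other hand,
\[
\frac{h(\mathrm i\delta)-h(-\mathrm i\delta)}{2\mathrm i}
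=\frac1{mv}\sum_jj\sinh j\delta\ge\delta .
\]
The even powers cancel on the left, so
\begin{equation}
\sum_{l\ge3}|h_l|\delta^l\ge\delta/2 .
\label{eq:tail}
\end{equation}
For real $\theta$, the Cauchy--Schwarz inequality and~\eqref{eq:realerror} give
\begin{equation}
h(\theta)^2\le\frac{\phi(\theta)}v\bigl(1-g(\theta)\bigr)^2
\le\frac{4\varepsilon_{\mathcal P_m}(t)}v .
\label{eq:hreal}
\end{equation}

\emph{Step 3: growth off the real axis.}
Let $B=\max\{\sup_{\mathbb R}|h|,e^{-t}\}$. We claim that, for large $t$,
\begin{equation}
|h(\theta)|\le Be^{\kappa t|\operatorname{Im}\theta|}
\qquad\text{whenever }|\operatorname{Im}\theta|\le1 .
\label{eq:growth}
\end{equation}
Let
$O_j=\bigl(\begin{smallmatrix}\cos j\theta&\sin j\theta\\
-\sin j\theta&\cos j\theta\end{smallmatrix}\bigr)$, and multiply every vector
held by agent $j$ by $O_{-j}=O_j^{-1}$. In these variables every local Hessian
equals $\operatorname{diag}(\mu,\mu+\frac12)$. The Laplacian has blocks
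$\cL_{jl}O_{l-j}$ with $|l-j|\le1$, and the constant term in the gradient of
agent $j$ is $-\omega(\theta)O_{-j}(1,0)^\top$.

For an iteration, the transformed state after $t$ steps is therefore a
trigonometric polynomial of degree at most $3n+t$. So $h$ has degree at most
$5n+t\le2t$. The maximum principle, applied in the variables
$e^{\pm\mathrm i\theta}$, gives~\eqref{eq:growth}.

For a flow, $\|O_{\pm1}\|\le e$ on the strip, so the transformed Laplacian has
norm at most $(1+e)/2\le2$. The system matrix then has norm at most
$3M+3M^2\le6M^2$, and the forcing is bounded independently of $t$.
Gr\"onwall's inequality gives $|h|\le e^{7M^2t}$ on the strip for large $t$.
With $y=|\operatorname{Im}\theta|$, Hadamard's three-lines theorem gives
$|h(\theta)|\le B^{1-y}e^{7M^2ty}$. Since $B\ge e^{-t}$, this
proves~\eqref{eq:growth}.

\emph{Step 4: conclusion.}
Cauchy's estimate on the circle of radius $1/(\kappa t)$ gives
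$|h_l|\le eB(\kappa t)^l$. By~\eqref{eq:tail} and $\kappa t\delta\le\frac12$,
we have $\delta/2\le2eB(\kappa t\delta)^3$. Hence
\[
B\ge\frac1{4e\kappa^3t^3\delta^2}\ge\frac v{64e\kappa^3c_0t}.
\]
For large $t$ this exceeds $e^{-t}$, so $B=\sup_{\mathbb R}|h|$.
Now~\eqref{eq:hreal} gives
$t^2\varepsilon_{\mathcal P_m}(t)\ge v^3/(2^{17}\kappa^6c_0^2)$, and
$v\ge\chi_m/16$ finishes the proof.
\end{proof}

The $\Omega(1/k)$ barrier of~\cite[Theorem~2]{CB} concerns methods that use
convex combinations of past iterates and steps of size at most $1/L_f$.
Definition~\ref{def:oblivious} allows momentum and arbitrary steps. In this
class the rate $k^{-2}$ is attainable, as we show next, and the obstruction
lies in the constant.

\section{Rate-Preserving Single-Loop Discretization}

In this section the agents know $L_f$, and the weights satisfy $\|\cL\|\le1$.
The latter requires only local information: the edge weights
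$1/(2\max\{\deg i,\deg j\})$ suffice. We replace $F$ by $F/(4L_f)$ in the
algorithm, including in $\Phi_T$, so that $F$ is $\frac14$-smooth.

\smallskip\noindent
\textbf{Single-loop algorithm:}
Set $Y=\Xin$. For $T=2,4,8,\ldots$, take $a_s=a(s)$ from~\eqref{eq:schedule},
let $A_s=\sum_{l=0}^{s-1}a_l$, and perform the following $3T$ iterations.

\begin{enumerate}
\item \emph{Anchor:} starting from $X=\Xin$, apply
$X\leftarrow X-\frac12\nabla\Phi_T(X)$ a total of $T$ times.
\item \emph{Accelerate:} set $X^0=Z^0=X$ and $V^0=0$. For $s=0,\ldots,T-1$,
compute
\begin{align*}
\widehat X^s&=(A_sX^s+a_sZ^s)/A_{s+1},&
\widehat Z^s&=Z^s-a_s\bigl(\nabla F(\widehat X^s)+V^s\bigr),\\
Z^{s+1}&=\widehat Z^s-\tL\widehat Z^s,&
V^{s+1}&=V^s+a_s^{-1}\tL\widehat Z^s,\\
X^{s+1}&=(A_sX^s+a_sZ^{s+1})/A_{s+1}.
\end{align*}
\item \emph{Mix and publish:} starting from $X=X^T$, apply
$X\leftarrow X-\tL X$ a total of $T$ times. Then set $Y=X$.
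\end{enumerate}

In each iteration, every agent evaluates at most one gradient and sends one
$d$-vector to its neighbors. The coefficients depend only on the iteration
counter and on $L_f$, so this is an oblivious iteration. Let $Y(k)$ be the
output after $k$ iterations in total.

\begin{theorem}\label{thm:discrete}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and $\|\cL\|\le1$. In terms of
the original objectives, for all $k\ge1$,
\begin{align*}
\gap(Y(k))&\le\frac{C\,\Gamma(1/\underline\lambda_{\cL})L_fR^2}{k^2}
+\frac{K(R+\zeta)^2}{k^{9/4}},\\
Y(k)^\top\tL Y(k)&\le K(R+\zeta)^2e^{-\underline\lambda_{\cL}k/8}.
\end{align*}
Moreover, $k^2\gap(Y(k))\to0$ and $Y(k)\to X_\star$.
\end{theorem}

\begin{proof}
We work with the rescaled objective, for which
$\lambda=\underline\lambda_{\cL}$ and $\chi=1/\lambda$. Undoing the scaling
multiplies the gap by $4L_f$.

\emph{Step 1: the discrete energy.}
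Let $\mathsf N=\tL^+-(I-\mathsf J)$, so that
$0\preceq\mathsf N\preceq\lambda^{-1}I$. Put $U^s=V^s+\nabla F(X_\star)$,
$G=\nabla\psi(\widehat X^s)$, and $D=Z^{s+1}-Z^s$. Then $\mathsf JU^s=0$. The
updates and the identity $\mathsf N\tL=(I-\mathsf J)(I-\tL)$ give
\begin{equation}
D=-a_s(G+U^{s+1}),\qquad Z^{s+1}_\perp=a_s\mathsf N(U^{s+1}-U^s).
\label{eq:identities}
\end{equation}
Define
\[
H_s=A_s\psi(X^s)+\tfrac12\|Z^s-X_\star\|^2+\tfrac12a_s^2\|U^s\|_{\mathsf N}^2 .
\]
Since $a$ is increasing, $A_{s+1}\ge A(s)\ge a_s^2/2$. Also
$X^{s+1}-\widehat X^s=a_sD/A_{s+1}$. The descent lemma at $\widehat X^s$,
followed by convexity and~\eqref{eq:coco}, gives
\begin{align*}
A_{s+1}\psi(X^{s+1})
&\le A_s\bigl[\psi(\widehat X^s)+\langle G,X^s-\widehat X^s\rangle\bigr]
+a_s\bigl[\psi(\widehat X^s)+\langle G,Z^{s+1}-\widehat X^s\rangle\bigr]
+\tfrac14\|D\|^2\\
&\le A_s\psi(X^s)-2a_s\|G\|^2+a_s\langle G,Z^{s+1}-X_\star\rangle
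+\tfrac14\|D\|^2 .
\end{align*}
By~\eqref{eq:identities},
\begin{align*}
a_s\langle G,Z^{s+1}-X_\star\rangle
&=-\langle D,Z^{s+1}-X_\star\rangle
-a_s^2\langle U^{s+1},\mathsf N(U^{s+1}-U^s)\rangle\\
&\le\tfrac12\bigl(\|Z^s-X_\star\|^2-\|Z^{s+1}-X_\star\|^2-\|D\|^2\bigr)
+\tfrac12a_s^2\bigl(\|U^s\|_{\mathsf N}^2-\|U^{s+1}\|_{\mathsf N}^2\bigr).
\end{align*}
Since $U^{s+1}=-D/a_s-G$, the Cauchy--Schwarz inequality gives
\[
\tfrac14\|D\|^2+2a_s\|G\|^2\ge\frac{a_s^2}{4+a_s/2}\|U^{s+1}\|^2
\ge\frac{\lambda a_s^2}{4(1+a_s)}\|U^{s+1}\|_{\mathsf N}^2 .
\]
Combining the last three displays yields
\begin{equation}
A_{s+1}\psi(X^{s+1})+\tfrac12\|Z^{s+1}-X_\star\|^2
+\frac{a_s^2}2\Bigl(1+\frac\lambda{2(1+a_s)}\Bigr)\|U^{s+1}\|_{\mathsf N}^2
\le H_s .
\label{eq:onestep}
\end{equation}

\emph{Step 2: one acceleration phase.}
Let $\rho=\|X^0-X_\star\|+\lambda^{-1/2}\zeta/T$, so that $H_0\le\rho^2/2$, and
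let $H_{\max}=\max_{0\le s\le T}H_s$. By~\eqref{eq:onestep}, $H_s/a_s^2$ is
nonincreasing. Hence $H_{\max}\le T^4\rho^2$ for every $T$.

If $T$ is long and $s+1\le s_*$, then~\eqref{eq:safe} gives
\[
\frac{a_{s+1}^2}{a_s^2}\le\exp\Bigl(\frac\lambda{4(1+a_s)}\Bigr)
\le1+\frac\lambda{2(1+a_s)},
\]
and so $H_{s+1}\le H_s$. Similarly, $a(s_*)^2\le2a(\lfloor s_*\rfloor)^2$.
Using the monotonicity of $H_s/a_s^2$ from $\lfloor s_*\rfloor$ onward, we
obtain $H_{\max}\le\Theta^2\rho^2$ for long $T$.

The point $X^T$ is a weighted mean of $Z^1,\ldots,Z^T$, so
$\|X^T-X_\star\|\le\sqrt{2H_{\max}}$. The terms with $s\ge T/2$ show that
$A_T\ge T^2/15$. Summing~\eqref{eq:identities} by parts gives
\[
A_TX^T_\perp=\mathsf N\Bigl(a_T^2U^T-a_0^2U^0
-\sum_{s=0}^{T-1}(a_{s+1}^2-a_s^2)U^{s+1}\Bigr).
\]
We have $a_s\|\mathsf NU^s\|\le\sqrt{2H_{\max}/\lambda}$ and
$a_{s+1}^2-a_s^2\le2a_{s+1}(a_{s+1}-a_s)$. The right-hand side therefore has
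norm at most $3T\sqrt{2H_{\max}/\lambda}$. With $\psi(X^T)\le H_{\max}/A_T$
and~\eqref{eq:average}, this shows that $X^T$ satisfies~\eqref{eq:fine} when
$T$ is long. For every $T$, it satisfies $\|X^T-X_\star\|\le KT^2\rho$.

\emph{Step 3: all cycles.}
The function $\Phi_T$ is $2$-smooth and $T^{-3/4}$-strongly convex. Each
anchoring step thus multiplies the distance to $Q_T$ by at most
$1-\frac12T^{-3/4}$. Hence $\rho_j\le\|Q_{T_j}-X_\star\|+Kr/T_j$ in cycle $j$,
and Lemma~\ref{lem:anchor} gives~\eqref{eq:rho}. Mixing preserves $\bar X$ and
multiplies $\|X_\perp\|$ by at most $(1-\lambda)^{T_j}$. The published points
$X_j$ therefore satisfy~\eqref{eq:cycle}.

If $j$ is the last cycle completed by iteration $k\ge6$, then $Y(k)=X_j$ and
$k\le12T_j$. All claims now follow from~\eqref{eq:rho}, \eqref{eq:cycle}, and
the Lipschitz estimate in Step~3 of the proof of Theorem~\ref{thm:flow}. The
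iterations $k<6$ are absorbed in $K$.
\end{proof}

\section{Conclusion}

One prescribed schedule accelerates distributed optimization on every connected
graph, with bounded gains in continuous time and one communication round per
step in discrete time. The objective gap is $o(t^{-2})$, the consensus error
decays exponentially, and the output converges to the nearest minimizer. Among
oblivious schemes, the best leading worst-case constant grows as
$\chi^{3+o(1)}$.

A factor $\log^4\chi$ remains between the upper and lower bounds. The
lower-order constants $K$ may be large, and we make no claim about practical
speed. The lower bound does not cover methods that estimate the spectrum while
running and adapt their coefficients to the estimate.

\end{document}
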